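# PERTURBATIONS AND STALLING IN THE NETWORK SIMPLEX METHOD

Claude

*Autonomous unpublished manuscript*

Every generic perturbation of the right-hand side makes the network simplex method finite. We determine, up to a logarithmic factor in the exponent, how long a sequence of degenerate pivots a given perturbation permits when the entering edge is unrestricted, the costs are polynomially bounded integers, and the number of edges is polynomial. The answer depends on one parameter, the *depth* $d$, which counts the scales at which the perturbation has both two sources and two sinks. On $m$ vertices every such sequence has length $m^{O(d+1)}$, and some instance has one of length $2^{\Omega(d)}$. Both orders occur. For Dantzig's rule and the steepest edge rule the upper bound holds with arbitrary real costs. For a class of right-hand sides closed under merging vertices, the worst case is either polynomial or exponential, and three explicit families account for the exponential case. Strongly feasible bases correspond to depth zero.

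## 1. Introduction

Let $G=(V,E)$ be a connected directed graph with $m$ vertices and $n$ edges, parallel edges being allowed. Let $A$ be its incidence matrix, with entry $+1$ at the head of an edge and $-1$ at the tail. We consider the transshipment problem and, for a positive vector $u$, the minimum cost flow problem:

$$\min\{cx: Ax=b,\ x\ge 0\},\tag{1}$$

$$\min\{cx: Ax=b,\ 0\le x\le u\}.\tag{2}$$

For $\xi\in\mathbb R^V$ and $S\subseteq V$ put $\xi(S)=\sum_{v\in S}\xi_v$. Call $\xi$ *generic* if $\xi(S)=0$ holds exactly for $S=\emptyset$ and $S=V$. Replacing $b$ by $b+\epsilon\xi$, with $\xi$ generic and $\epsilon>0$ small, makes (1) and (2) non-degenerate. This fixes the leaving edge of every pivot and excludes cycling, while the entering edge may still be chosen freely. A *stall* under $\xi$ is a sequence of consecutive pivots of the perturbed problem during which the unperturbed flow does not change.

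The device of Orden [11] and the lexicographic rule [6] are of this form. So are the strongly feasible bases of Cunningham [4], for which $\xi_v=1$ at every vertex except a root. His finiteness proof also bounds every stall by $O(m^2C)$ when the costs are integers of absolute value at most $C$. Some restriction on the costs or on the entering edge is needed, since otherwise strongly feasible bases admit exponentially long stalls [5].

We ask which perturbations give a comparable guarantee. Earlier bounds on stalling mostly prescribe the entering edge [1, 3, 5, 8], as does the analysis of random perturbations in [2], which uses the shadow vertex rule. The closest work is that of Orlin [12]. He bounds the number of pivots of Dantzig's rule in terms of the size of an integer right-hand side having the same feasible bases. Kitahara and Mizuno [9] give a bound in terms of the ratio of the largest to the smallest positive basic value. Both results are sufficient conditions. Our aim is a parameter which bounds the length of stalls from both sides, for every $\xi$.

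For a partition $P$ of $V$, the *aggregate* $\xi^P$ is the vector $(\xi(X):X\in P)$. Write $\|\xi\|=\sum_v|\xi_v|$. Let $\mu(\xi)$ be the largest $q>0$ such that two components of $\xi$ are at least $q$ and two are at most $-q$. If there is no such $q$, put $\mu(\xi)=0$.

**Definition 1.** The *depth* of a generic vector $\xi$ is the largest $d$ for which there are successively coarser partitions $P_1,\dots,P_d$ of $V$ with

$$\mu(\xi^{P_j})>0\quad(1\le j\le d),\qquad \|\xi^{P_{j+1}}\|\le\mu(\xi^{P_j})\quad(1\le j<d).\tag{3}$$

The *gain* of an edge eligible to enter is the absolute value of its reduced cost. A pivot sequence is *$\gamma$-greedy*, where $\gamma\ge1$, if each entering edge has at least $1/\gamma$ times the largest available gain. Dantzig's rule is $1$-greedy and the steepest edge rule is $\sqrt m$-greedy. With integer costs of absolute value at most $C$, every pivot sequence is $mC$-greedy.

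Our main result, Theorems 1 and 3, is as follows. Let $\xi$ be generic of depth $d$.

(a) In every instance of (1) or (2), every $\gamma$-greedy stall under $\xi$ has length at most $(\gamma mn)^{O(d+1)}$.

(b) If $d\ge276$, some instance of (2), with $b\in\{0,\pm1\}^V$, all capacities $2$, integer costs of absolute value $O(d^5)$ and $m+O(d^7)$ edges, has a stall under $\xi$ of length at least $2^{\lfloor d/276\rfloor}$.

Thus a sequence of perturbations, one for each $m$, keeps all stalls quasi-polynomial on instances with polynomially many edges and polynomially bounded integer costs if and only if its depth is polylogarithmic in $m$. For classes closed under aggregation there is an exact dichotomy between polynomial and exponential behaviour (Section 6). Lexicographic and random perturbations are treated in Sections 7 and 8.

In (b) the instance depends on $\xi$, and we choose the initial basis and the entering edges. For Dantzig's rule itself we prove an exponential lower bound only under an additional hypothesis (Proposition 4).

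## 2. Preliminaries

Vertices with $\xi_v<0$ are *sources*, and those with $\xi_v>0$ are *sinks*. Consider (1) with a generic right-hand side $\xi$. Its bases are spanning trees. Deleting a tree edge leaves two components, and the flow on that edge is $\xi(S)$, where $S$ is the component containing its head. We call $S$ the *head side* of the edge. No basic flow is zero. Hence, if $T$ and $T+e-f$ are distinct feasible bases, $f$ is the edge selected by the ratio test when $e$ enters $T$.

The potentials $\pi$ of a basis satisfy $c_e=\pi_{h(e)}-\pi_{t(e)}$ on its edges, where $h(e)$ and $t(e)$ are the head and tail of $e$. Reduced costs are $\bar c_e=c_e+\pi_{t(e)}-\pi_{h(e)}$.

A *run* for $\xi$ is a finite sequence of consecutive simplex pivots in some instance of (1) with $b=\xi$. It need not end at an optimum, and the instance need not be bounded. The *step length* $\theta$ of a pivot is the flow given to the entering edge.

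Generic vectors $\xi,\xi'$ are *equivalent* if $\xi(S)$ and $\xi'(S)$ have the same sign for all $S$. Equivalent vectors have the same feasible bases and the same runs, although the step lengths differ. The use of equivalent right-hand sides in counting pivots is due to Orlin [12].

We shall often contract a set of edges which stay basic throughout a pivot sequence. To do so, replace the costs by the reduced costs of the first basis, contract the edges, and delete loops. Reduced costs are unaffected. No entering edge becomes a loop, since its cycle contains the leaving edge. A $\gamma$-greedy sequence therefore remains $\gamma$-greedy.

**Proposition 1.** *A $\gamma$-greedy stall under $\xi$ yields a $\gamma$-greedy run of the same length for an aggregate of $\xi$, on at most $n$ edges. Conversely, a run for an aggregate of $\xi$ yields a stall under $\xi$ with the same gains, in an instance of (2) with $b\in\{0,\pm1\}^V$, capacities $2$, and fewer than $m$ additional edges, all of cost zero.*

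**Proof.** Given a stall, contract the edges whose unperturbed flow lies strictly between their bounds. Reverse the edges at their upper bounds and negate their costs. Each remaining basic edge then has perturbed flow $\epsilon\xi(S)>0$, where $S$ is its head side. This gives the run.

Given a run for $\xi^P$, put a directed path of cost zero through each class of $P$, and choose $b$ so that these paths carry one unit. Attach the edges of the given instance to representatives of the classes. Adding the paths to each basis of the run gives the stall. ∎

We use the following lemma of Goemans, published in [13]. It is stated there for $c\ge0$, but signs can be absorbed in the $y_i$.

**Proposition 2.** *If $c\in\mathbb R^n$ and $y_1,\dots,y_p\in\{0,\pm1\}^n$ satisfy $0<cy_{i+1}\le cy_i/2$ for all $i<p$, then $p=O(n\log 2n)$.*

For a chain satisfying (3) we write $\mu_j=\mu(\xi^{P_j})$ and call $j$ a *level*. The next facts follow from the definitions and from $\|\xi^P\|\ge4\mu(\xi^P)$.

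**Proposition 3.** *Aggregation does not increase the norm or the depth. In a chain satisfying (3) we have $\mu_{j+1}\le\mu_j/4$, and every union $S$ of classes at a level greater than $j$ has $|\xi(S)|\le\mu_j/2$.*

## 3. An upper bound

**Theorem 1.** *If $\xi$ is generic of depth $d$, then every $\gamma$-greedy run for $\xi$, and every $\gamma$-greedy stall under $\xi$, has length at most $(\gamma mn)^{O(d+1)}$. The costs may be arbitrary real numbers.*

In particular, Dantzig's rule and the steepest edge rule solve (1) from any feasible basis in a strongly polynomial number of pivots when $b$ is generic and of bounded depth.

The first lemma adapts the geometric convergence argument of [9, 12] so that no lower bound on step lengths is required.

**Lemma 1.** *The step lengths of a $\gamma$-greedy run for $\xi$ have sum at most $B\|\xi\|$, where $B=O(\gamma mn\log 2n)$.*

**Proof.** Let $x^*$ be the last flow of the run. Its components sum to at most $m\|\xi\|/2$. If a pivot of gain $g$ starts from the flow $x$, with reduced costs $\bar c$, then

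$$cx-cx^*=-\bar c\,x^*\le\gamma g\,m\|\xi\|/2.\tag{4}$$

Divide the run into epochs, closing an epoch as soon as its step lengths sum to at least $\gamma m\|\xi\|$. In each epoch the sum is at most $2\gamma m\|\xi\|$. Let $g_i$ be the least gain in the $i$th closed epoch.

Closed epoch $i+1$ lowers the cost by at least $g_{i+1}\gamma m\|\xi\|$. Applying (4) to the pivot of gain $g_i$ gives $g_{i+1}\le g_i/2$. Each gain is a signed sum of the costs on a cycle. By Proposition 2 there are $O(n\log2n)$ epochs. ∎

**Lemma 2.** *If $\mu=\mu(\xi)>0$, there is a vector $\xi'$ equivalent to $\xi$ such that $\|\xi'\|\le2m^2\mu$, and $\xi'(S)=\xi(S)$ whenever $|\xi'(S)|\le\mu$.*

**Proof.** The statement is unchanged if $\xi$ is negated, so we may assume that its second smallest component is $-\mu$. Let $r$ be a vertex with the smallest component. Put $\xi'_v=\min(\xi_v,m\mu)$ for $v\ne r$, and choose $\xi'_r$ so that $\xi'(V)=0$. The bound on the norm is clear.

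Let $r\notin S$. If no component in $S$ was changed, then $\xi'(S)=\xi(S)$. Otherwise

$$\xi(S)\ge\xi'(S)\ge m\mu-(m-2)\mu=2\mu.$$

Sets containing $r$ are handled by complementation. ∎

**Proof of Theorem 1.** By Propositions 1 and 3 it suffices to treat runs. Let $L(d)$ be the greatest length of a $\gamma$-greedy run with at most $m$ vertices, at most $n$ edges, and depth at most $d$. An instance contracted to one vertex has no pivots.

If $\mu(\xi)=0$, there is only one source or only one sink. Then $\xi$ is equivalent, up to the order of its components, to $\pm(1,\dots,1,1-m)$. For that vector all step lengths are at least $1$. Lemma 1 bounds the length of the run by $2mB$. In particular, $L(0)\le2mB$.

Now let $\mu=\mu(\xi)>0$, and measure flows and step lengths with the vector $\xi'$ of Lemma 2. Put $q=\mu/(2m)$. Divide the run into segments, closing a segment with the first pivot that brings the sum of its step lengths above $q$. By Lemma 1 there are at most $4m^3B+1$ segments.

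Consider a segment with its closing pivot omitted. Every edge whose flow exceeds $q$ at its start stays basic throughout it. Contract these edges, and let $P$ be the resulting partition. The other edges of the starting basis carry at most $q$ each, so

$$\|(\xi')^P\|\le2(m-1)q<\mu .$$

By Lemma 2, $(\xi')^P=\xi^P$. The shortened segment is therefore a $\gamma$-greedy run for $\xi^P$.

Any chain (3) for $\xi^P$ can be preceded by the partition of $V$ into singletons. Thus $\xi^P$ has depth at most $d-1$, and

$$L(d)+1\le(4m^3B+1)\,(L(d-1)+1).$$

The theorem follows by induction. ∎

## 4. Cascades

In this section we describe a configuration of sets that produces long runs.

**Definition 2.** A *cascade* for $\xi$ is a sequence $X_1,\dots,X_k$ of nonempty proper subsets of $V$ such that

(C1) $|\xi(X_{i+1})|\le|\xi(X_i)|/2$ for $i<k$;

(C2) for $i<j$, the set $X_i$ is contained in $X_j$ or disjoint from it;

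(C3) for $i<k$, the sets $X_i$ and $X_{i+1}$ are disjoint and their sums have opposite signs.

An index $i\le k-3$ is a *fork* if $X_i$, $X_{i+1}$ and $X_{i+3}$ are pairwise disjoint.

By (C1), the sum over a nonempty disjoint union of members is at least as large in absolute value as the sum over the last of those members. Hence, by (C2), no $X_i$ is a union of earlier members, and $V$ is not a union of members.

The sets $X_i\setminus\bigcup_{j<i}X_j$ and $V\setminus\bigcup_jX_j$ therefore form a partition into $k+1$ nonempty classes. The corresponding aggregate is the *vector of the cascade*.

**Theorem 2.** *Suppose that a cascade of length $k$ has $f\ge1$ forks, any two differing by at least $3$. Then its vector has a run of at least $2^f$ pivots, in an instance with $O(k^7)$ edges and integer costs of absolute value $O(k^5)$.*

For the rest of this section the $k+1$ classes are the vertices, and $\xi$ denotes the vector of the cascade. Every spanning tree of the complete undirected graph has a unique orientation in which it carries a positive flow for $\xi$. We always use this orientation. An *exchange* replaces one edge of a tree by another without changing the orientation of the remaining edges. The reverse of an exchange is an exchange.

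**Lemma 3.** *For a generic vector on $p$ vertices, any spanning tree can be changed into any other by at most $4p$ exchanges.*

**Proof.** It suffices to reach the star at a fixed vertex $r$ in $2p$ exchanges. If the tree is not this star, it contains a path $r,v,w$. Add the edge $rw$ and send flow around the triangle in the direction that decreases the flow on $vw$.

If $vw$ vanishes first, one exchange has increased the degree of $r$. Otherwise $rv$ vanishes first and is exchanged for $rw$. Continuing in the same direction brings $rv$ back with the opposite orientation, and now only $vw$ decreases. So two exchanges increase the degree of $r$. ∎

The instance for Theorem 2 has an edge of every integer cost in $[-C,C]$ for every ordered pair of distinct vertices. The value of $C$ is fixed at the end of the proof.

A spanning tree $F$, together with an integer vector $\pi$ whose components differ by at most $C$, specifies a feasible basis with potentials $\pi$. Let $e\in F$ have head side $S$. Let $F'$ be $F$ itself, or a tree obtained by an exchange removing $e$. We call the passage

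$$(F,\pi)\longrightarrow(F',\pi-\mathbf 1_S)$$

a *step*. It is a simplex pivot of gain $1$. Indeed, only the edge across $S$ changes. The new edge enters $S$, because $\xi(S)>0$, and its reduced cost with respect to $\pi$ is $-1$. Our task is to make many steps while keeping potential differences small.

Let $T$ be the tree with edges $e_1,\dots,e_k$, where $e_i$ joins the class defined by $X_i$ to that defined by the smallest member properly containing $X_i$. If there is no such member, the second end is the class outside all members. The sides of $e_i$ are $X_i$ and its complement, so its flow is $|\xi(X_i)|$. From (C1) we obtain, for every nonempty proper set $S$ of vertices,

$$\xi(S)>0\iff\text{the first of }e_1,\dots,e_k\text{ to cross }S\text{ enters }S.\tag{5}$$

Put $\tau_i=\pi_{h(e_i)}-\pi_{t(e_i)}$, whether or not $e_i$ is in the current tree. A step changes each $\tau_i$ by at most $1$. At the tree $T$, a step without an exchange lowers any chosen $\tau_i$ by $1$ and changes no other.

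For $i<k$ let $J_i=\{i+1,i+3\}$ if $i$ is a fork, and $J_i=\{i+1\}$ otherwise.

**Lemma 4.** *Let $i<k$, let $t\ge0$ be an integer, and put $K=16k^3$. Starting and ending at $T$, we can make $t+O(k^4)$ steps which lower $\tau_i$ by $t+K$, raise $\tau_j$ by $t$ for each $j\in J_i$, and leave every other $\tau_j$ unchanged.*

**Proof.** We first construct an inexact transfer from an index $l<k$ to a set $J$, where $J=J_l$ or $J=\{l+1\}$.

The sets $X_l$ and $X_j$, $j\in J$, are pairwise disjoint, and the sums of the latter have the sign opposite to $\xi(X_l)$. Let $S$ be the union of all these sets if $\xi(X_l)>0$, and its complement otherwise. Then $e_l$ enters $S$, the edges $e_j$ with $j\in J$ leave $S$, and no other edge of $T$ crosses $S$. In particular $\xi(S)>0$.

Contract $e_1,\dots,e_{l-1}$. By Lemma 3, at most $8k$ exchanges lead from the contracted $T$ to a tree with exactly one edge across $S$. Lift these trees by restoring the contracted edges, and by giving each new edge arbitrary ends within the two contracted vertices that it joins. In a lifted tree, the cut of $e_j$, for $j<l$, is crossed by none of the other contracted edges. By (5), $e_j$ keeps its orientation. So the lifted sequence also consists of exchanges.

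Make a step for each of these exchanges. Then make $a$ steps on the single edge across $S$, and return to $T$ by the reversed exchanges, again with one step each. This *transfer of amount $a$* leaves $\tau_1,\dots,\tau_{l-1}$ unchanged. It lowers $\tau_l$ by $a$ and raises $\tau_j$ by $a$ for $j\in J$, apart from an error of at most $H=16k$ in each of $\tau_l,\dots,\tau_k$.

Now transfer the amount $t$ from $i$ to $J_i$. Then, for $l=i,\dots,k-1$, transfer the amount $(k-l)kH$ from $l$ to $\{l+1\}$. There are at most $k$ transfers, so the total error in any coordinate is at most $kH$.

Apart from errors, the additional transfers raise each $\tau_j$ with $j>i$ by exactly $kH$. Hence $\tau_j$ is now at least its required final value. Also $\tau_i$ has fallen by at most

$$t+(k-i)kH+kH\le t+K.$$

Remove the surplus in each coordinate by steps at $T$. The total number of steps is $t+O(k^4)$. ∎

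**Proof of Theorem 2.** Put $R=2kK$ and $\rho=1-1/(2k)$. Begin at $T$ with $\tau_1=4kR$ and all other $\tau_i$ zero. While some $\tau_i\ge R$, take the largest such $i$ and do the following.

(i) If $i<k$, apply Lemma 4 with $t=R-K=\rho R$.

(ii) If $i=k$, lower $\tau_k$ by $R$, using $R$ steps.

Between these operations $\tau$ is a nonnegative integer vector, $\tau_1\le4kR$, and $\tau_j<2R$ for $j>1$. It decreases lexicographically, so the process ends. Each operation takes $O(k^4)$ steps. Potential differences are thus always at most $6kR+O(k^4)$, and we may take $C=O(k^5)$.

Define $w_k=1$ and $w_i=\sum_{j\in J_i}w_j$. The $w_i$ are nonincreasing, and $w_i\ge2w_{i+3}$ at a fork. Hence $w_1\ge2^f$. Consider

$$\Phi=\sum_i\rho^{k-i}w_i\tau_i .$$

Operation (i) does not decrease $\Phi$, since $\rho^{k-j+1}\ge\rho^{k-i}$ for $j>i$. Operation (ii) decreases it by the number of steps made.

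Initially $\Phi\ge2kRw_1$, because $\rho^k\ge1/2$. At the end $\Phi<kRw_1$. So more than $kRw_1\ge2^f$ steps have been made. ∎

## 5. A lower bound

**Theorem 3.** *If $\xi$ is generic of depth $d\ge276$, then some instance of (2) has a stall under $\xi$ of length at least $2^{\lfloor d/276\rfloor}$. The instance has $b\in\{0,\pm1\}^V$, capacities $2$, integer costs of absolute value $O(d^5)$, and $m+O(d^7)$ edges.*

Fix a chain satisfying (3). For $j\le l$, a *piece on $[j,l]$* is a union $X$ of classes of $P_j$ which lies within one class of $P_l$ and has $|\xi(X)|\ge\mu_l$. Its *sign* is that of $\xi(X)$. Pieces have three properties, which follow from Proposition 3.

(P1) Each level $j$ has two disjoint positive pieces and two disjoint negative pieces on $[j,j]$.

(P2) Pieces on disjoint intervals, listed in increasing order of level, satisfy (C1) and (C2). In particular, a piece meets at most one of any collection of disjoint later pieces.

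(P3) If $X\subseteq Y$ are pieces on $[j,j]$ and $[l,l]$, with $j<l$, then $Y\setminus X$ is a piece on $[j,l]$ whose sign is opposite to that of $X$.

For (P3), note that $|\xi(X)|\ge\mu_j$ and $|\xi(Y)|\le\mu_j/2$, while $\mu_l\le\mu_j/4$.

**Lemma 5.** *Given $137$ levels, there are five disjoint pieces of the same sign, on disjoint intervals whose endpoints are among the given levels.*

**Proof.** Choose a piece at each level by (P1). These are distinct, and any two are nested or disjoint. A family with no chain of $18$ sets is a union of $17$ antichains. Since $137>17\cdot8$, there are nine disjoint pieces or a chain $Y_1\subset\dots\subset Y_{18}$.

In the second case (P3) gives nine disjoint pieces $Y_{2i}\setminus Y_{2i-1}$ on disjoint intervals. In either case five of the nine have the same sign. ∎

**Proof of Theorem 3.** Let $f=\lfloor d/276\rfloor$. Divide the first $276f$ levels into windows of $276$. We build a cascade of pieces on disjoint intervals, adding at most five sets and one fork in each window.

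Number the levels of the current window $1,\dots,276$. Apply Lemma 5 to the levels $3,5,\dots,275$, and let $Z_1,\dots,Z_5$ be the resulting pieces in order.

By (P1) and (P2), any unused later level supplies a piece disjoint from the last member of the cascade and of the opposite sign. Using level $1$, and level $2$ if necessary, extend the cascade so that its last member $X$ has the sign opposite to the $Z_i$. In the first window simply start with such an $X$. Then append three sets.

(i) Append a set $Y\in\{Z_1,Z_2\}$ disjoint from $X$.

(ii) Append a piece $W$ with the sign of $X$ and disjoint from $Y$, taken at the even level just after the interval of $Z_2$.

(iii) Append a set $Z\in\{Z_3,Z_4,Z_5\}$ disjoint from both $X$ and $W$.

These choices are possible by (P1) and (P2). The sequence is still a cascade. Since $X,Y,Z$ are pairwise disjoint, the index of $X$ is a fork.

We obtain a cascade of length at most $5f$ with $f$ forks, any two differing by at least $4$. Theorem 2 and Proposition 1 complete the proof. ∎

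## 6. Classes closed under aggregation

By Proposition 1, stalls under $\xi$ are runs for aggregates of $\xi$. It is therefore natural to consider classes of generic vectors closed under aggregation. The vectors with at most $s$ sources form one such class.

A *comb of order $k$* is a cascade of length $2k$ in which every positive member is disjoint from every negative member, and one of the following holds.

(i) All members are pairwise disjoint.

(ii) The positive members are pairwise disjoint and the negative members are nested.

(iii) The negative members are pairwise disjoint and the positive members are nested.

By (5), the vector of a comb is determined up to equivalence by its order, its type and the sign of its first member.

**Theorem 4.** *Let $\mathcal C$ be a class of generic vectors closed under aggregation. Exactly one of the following holds.*

(a) *The depth is bounded on $\mathcal C$, and all $\gamma$-greedy runs and stalls for members of $\mathcal C$ have length bounded by one polynomial in $\gamma$, $m$ and $n$.*

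(b) *For every large $k$, the class contains the vector of a comb of order $k$. This vector has $2k+1$ components and a run of length $2^{\Omega(k)}$, with $O(k^7)$ edges and integer costs of absolute value $O(k^5)$.*

**Proof.** The run in (b) is $O(k^6)$-greedy, so the alternatives exclude each other. Bounded depth gives (a) by Theorem 1. In a comb, at least every second index up to $2k-3$ is a fork, so Theorem 2 provides the run in (b). It remains to find combs when the depth is unbounded.

Take a long chain (3). At each level choose four classes as in (P1): negative classes $N_j,N'_j$ and positive classes $Q_j,Q'_j$. Colour each pair of levels by the containments between their chosen classes. By Ramsey's theorem there are $3k$ levels on which the colouring is constant. Renumber them $1,\dots,3k$.

Each of the four sequences is now nested or pairwise disjoint. A member of a pairwise disjoint sequence contains no chosen class of an earlier level. Otherwise the members of that sequence at levels $2$ and $3$ would contain the same class of level $1$.

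If some negative sequence and some positive sequence are pairwise disjoint, taking their members at alternate levels gives a comb of type (i).

Otherwise, by symmetry, both negative sequences are nested. Every $N_i$ is then disjoint from every $N'_j$, because $N_{3k}$ and $N'_{3k}$ are disjoint. By (P2) and (P3),

$$N_1,\quad N'_3\setminus N'_2,\quad N_4,\quad N'_6\setminus N'_5,\quad\dots$$

is a comb of type (ii). The symmetric case gives type (iii). ∎

For $k\ge2$ the vector of a comb of type (ii) has exactly two sources, namely the innermost negative member and the class outside all members. With polynomially bounded integer costs and an unrestricted entering edge, therefore, generic transshipment problems with one source have only polynomial runs, while those with two sources can have exponential runs. In particular, the single root of Cunningham's perturbation cannot be replaced by two roots with arbitrary weights.

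## 7. The lexicographic rule

Let $V=\{r,1,\dots,m-1\}$. The lexicographic rule, started from a star at $r$ such as the artificial basis of [4, Section 4], corresponds to

$$\xi_i=s_i\,\alpha^i\quad(1\le i<m),\qquad s_i=\pm1,\quad 0<\alpha\le1/4,\tag{6}$$

with $\xi_r$ determined by $\xi(V)=0$. The sign $s_i$ records the direction of the $i$th edge of the star. Suppose that the signs change $\kappa$ times, so that they form $\kappa+1$ blocks.

**Theorem 5.** *The depth $d$ of (6) satisfies $\lfloor(\kappa+1)/4\rfloor\le d\le\kappa$. If all blocks have the same even size $w$, there is a run for (6) of length at least $(w/2)^\kappa$, with $O(m^2)$ edges and integer costs bounded by an absolute constant.*

**Proof.** We use a general observation. Suppose that $X_1,\dots,X_k$ are disjoint, their sums alternate in sign, and $|\xi(X_{i+1})|\le|\xi(X_i)|/3$. Let $P_j$ consist of the sets $X_i$ with $i\ge4j-3$ and one remaining class. Then

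$$\|\xi^{P_{j+1}}\|\le3|\xi(X_{4j+1})|\le|\xi(X_{4j})|\le\mu_j ,\tag{7}$$

so the depth is at least $\lfloor k/4\rfloor$. Choosing one vertex from each block gives the lower bound on $d$.

A nonempty set avoiding $r$, with least element $i$, has a sum of sign $s_i$ and of absolute value between $\frac23\alpha^i$ and $\frac43\alpha^i$. In a chain (3), each $P_j$ has two classes avoiding $r$ whose sums have opposite signs and absolute values at least $\mu_j$. Let their least elements be $i<i'$. Then a sign change occurs between $i$ and $i'$, and $\mu_j\le\frac43\alpha^{i'}$.

By Proposition 3, every later class avoiding $r$ has least element at least $i'$. Different levels thus account for different sign changes, and $d\le\kappa$.

For the run, use the steps and the numbers $\tau_i$ of Section 4, with $T$ the star. Start with $\tau_i=4$ on the first block and $\tau_i=0$ elsewhere. While possible, take the largest $i$ with $\tau_i=4$. Move each vertex $j$ of the next block, if there is one, from $r$ to $i$. Make four steps on the edge $ri$, and move these vertices back.

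Each movement of $j$ is an exchange, and its step lowers $\tau_j$ by $1$. The whole operation therefore lowers $\tau_i$ by $4$ and raises each such $\tau_j$ by $2$. All the $\tau_i$ stay bounded. There are $w$ operations in the first block, and each later block has $w/2$ times as many as its predecessor. ∎

For $\kappa\le\sqrt m$ and equal blocks, this gives stalls of length $m^{\Omega(d)}$. For alternating signs and $\alpha=1/4$, the depth is $\Theta(m)$ and all step lengths are at least $4^{-m}$. Lemma 1 then bounds $\gamma$-greedy stalls by $2^{O(d)}$ when $\gamma$ and $n$ are polynomial in $m$. Hence the logarithmic factor between the exponents of Theorems 1 and 3 cannot be removed from either side.

When the sets of a cascade are disjoint, Dantzig's rule itself can be made to stall. The proof adapts the networks of Zadeh [14] and of Disser and Skutella [7] to a prescribed right-hand side.

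**Proposition 4.** *If $\xi$ has a comb of type (i) and order $k$, then in some instance Dantzig's rule has a stall under $\xi$ of length $2^{k+1}-2$. The costs are integers of absolute value $O(3^k)$.*

**Proof.** By Proposition 1 we may work with the vector of the comb. Let $r$ be its outside class. Pair consecutive members, and call the source and sink of each pair $p_i$ and $q_i$, where $i=k$ is the first pair and $i=1$ the last.

Let $p_{k+1}=r$, and let $q_{k+1}$ be a copy of $r$ whose potential is higher by $M=3^{k+3}$. The copy is realized by attaching its edges to $r$ and adjusting their costs by $\pm M$.

Pair $i$ has *straight* edges $p_i\to p_{i+1}$ and $q_{i+1}\to q_i$ of cost $0$, and *crossed* edges $p_i\to q_{i+1}$ and $p_{i+1}\to q_i$ of cost $3^i$. By (C1), choosing one of these two edges for each $p_i$ and each $q_i$ always gives a feasible basis. Every pivot changes one such choice. Call a vertex *high* or *low* according as its tree path ends at $q_{k+1}$ or $p_{k+1}$.

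Suppose that pair $i+1$ has one high and one low vertex, with potential difference $D$. Suppose also that $p_i$ is attached to the low one, $q_i$ is attached to the high one, and all pairs below $i$ are straight. We claim that Dantzig's rule, restricted to pairs $1,\dots,i$, makes $2^{i+1}-2$ pivots whose gains differ from $D$ by less than $3^{i+1}$, and after which pair $i$ is reversed and the lower pairs are straight.

Put $D'=\pi_{q_i}-\pi_{p_i}$. This equals $D$ if pair $i$ is straight and $D+2\cdot3^i$ if it is crossed. Each pivot of pair $i$ has gain $D'-3^i$. By induction the lower pairs first make $2^i-2$ pivots of larger gain. After these, no edge of a lower pair goes from a low vertex to a high one, and so none has gain exceeding $3^{k+1}$.

Next the two pivots of pair $i$ occur. Between them $p_i$ and $q_i$ are both high or both low, so again no lower edge competes. The inductive hypothesis then applies once more, with difference $D'-2\cdot3^i$. This proves the claim. Starting with all pairs straight and taking $i=k$ gives the proposition. ∎

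For the perturbations (6), the longest stall of Dantzig's rule therefore lies between $2^{\lfloor(\kappa+1)/2\rfloor}$ and $(mn)^{O(\kappa)}$ when $\kappa\ge1$. We do not know whether Proposition 4 extends to combs of types (ii) and (iii).

## 8. Random perturbations

Finally we estimate the depth of a typical vector.

**Theorem 6.** *Let the $\xi_v$, $v\ne r$, be independent and uniform on $[-1,1]$, and let $\xi(V)=0$. With probability tending to $1$ as $m\to\infty$, the depth of $\xi$ is $\Omega(\sqrt m)$ and $O(\sqrt{m\log m})$, and both of the following hold.*

(a) *In every instance, all $\gamma$-greedy stalls under $\xi$ have length at most $(\gamma mn)^{O(\sqrt{m\log m})}$.*

(b) *In some instance, depending on $\xi$, Dantzig's rule has a stall of length $2^{\Omega(\sqrt m)}$.*

**Proof.** The vector is generic with probability $1$. Suppose that a chain (3) of length $d<m$ exists. At each level choose a class $X_j$ avoiding $r$ with $|\xi(X_j)|\ge\mu_j$. These sets satisfy (C1) and (C2), so each contains a vertex belonging to no earlier one. Also $|\xi(X_j)|\le m4^{1-j}$.

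Fix a sequence of sets avoiding $r$ which satisfies (C2) and in which each set has such a new vertex. By successive conditioning, the probability that all the inequalities $|\xi(X_j)|\le m4^{1-j}$ hold is at most

$$\prod_{j\le d}m4^{1-j}=m^d2^{-d(d-1)}.$$

The sequence is determined by the first member containing each vertex and the first later member containing each member. There are thus at most $(d+1)^{m+d}\le m^{2m}$ sequences. The depth is at least $d$ with probability at most $m^{3m}2^{-d(d-1)}$. This gives the upper bound on the depth, and (a) follows from Theorem 1.

For the lower bound we use a theorem of Lueker [10]. There is a constant $a>0$ such that, for large $g$, with probability at least $1-e^{-ag}$ every number in $[-\frac12,\frac12]$ is within $e^{-ag}$ of a subset sum of $g$ independent variables uniform on $[-1,1]$.

Take $g=\lfloor\sqrt m\rfloor$ and $k=\lfloor a'g\rfloor$, where $a'>0$ is a sufficiently small constant. Apply the theorem to $k$ disjoint groups of $g$ vertices other than $r$. With probability tending to $1$, the $i$th group has a subset whose sum is within one per cent of $(-1/5)^i$, for every $i\le k$. By (7) the depth is at least $\lfloor k/4\rfloor$, and Proposition 4 gives (b). ∎
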